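# The Optimal Cost of Local Privacy for Classical Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows estimate $M$ observables of bounded Frobenius norm to accuracy $\beta$ from $O(\beta^{-2}\ln M)$ copies of a state, whatever its dimension $d$. Nuradha, Bhalerao and Leditzky introduced a version satisfying $(\varepsilon,\delta)$-quantum local differential privacy. It pays an additional factor of order $d^2/\varepsilon^2$, and they asked whether this factor can be reduced. We determine the optimal factor, up to absolute constants, for all $\varepsilon$, $\delta$ and $d$. For $\varepsilon\le1$ and small $\delta$ it is $\min\{d,\ln(1/\delta)\}/\varepsilon^2$. Private classical shadows can therefore be dimension free, and we achieve this with circuits of polynomial size by hiding each snapshot among random decoys. It follows that approximately private measurements are exponentially more powerful than purely private ones, although the two notions are essentially equivalent on classical data. We then allow $q$ qubits in each report and show that the factor becomes $(1+2^{-q}\min\{d,\ln(1/\delta)\})/\varepsilon^2$. This is tight up to constants for one observable, and up to a factor $\ln M$ for $M$ observables. Finally, we show that stabilizer measurements cannot attain the optimum. For fixed $\varepsilon$, their best factor is $\Theta(\min\{d,2^{\sqrt{2\log_2(1/\delta)}}\})$.

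## I. Introduction

In the local model of differential privacy, each party randomizes its own record before an analyst sees it. For classical data, the statistical price of this requirement is well understood [1]. One basic fact is that a small additive parameter $\delta$ does not help. A non-interactive $(\varepsilon,\delta)$-private protocol can be converted into an $(O(\varepsilon),0)$-private one with essentially the same accuracy [2].

Quantum local differential privacy (QLDP) imposes the same requirement on a quantum channel [3], [4]. A natural task in this setting is to collect private reports from which many properties of a state can later be estimated. Without privacy, classical shadows solve this task [5]. Each copy of $\rho$ is measured in a random Clifford basis, and $O(\beta^{-2}\ln M)$ outcomes determine $\operatorname{Tr}[O_i\rho]$ to accuracy $\beta$ for any $M$ observables with $\operatorname{Tr}[O_i^2]\le1$. The method is useful because this number does not depend on the dimension $d=2^m$ of an $m$-qubit system.

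Nuradha, Bhalerao and Leditzky [6] made classical shadows private by depolarizing the input. Their sample bound is larger than the non-private one by the factor $\big((e^\varepsilon+d-1)/(e^\varepsilon-1+d\delta)\big)^2$, which is exponential in $m$ when $\delta\le1/d$. They left open whether the dependence on $d$ can be improved, and they asked for lower bounds when $\delta>0$.

There has been progress on both questions. Shi and Wang [7] settled the case of one known observable for all $(\varepsilon,\delta)$. For $M$ Pauli observables of bounded weight and classical reports, they found the optimal factor $(\delta+\varepsilon^2/M)^{-1}$ when $\varepsilon\le1$, with no restriction on the weight if $\delta=0$. Butucea, Johannes and Stein [8] found a penalty of order $d/\varepsilon^2$ for tomography with locally gentle measurements, which are closely related to purely private ones. These two works anticipate the linear dependence on $d$ for classical reports at $\delta=0$. In the rates of [6], [7], however, a negligible $\delta$ has a negligible effect unless the cost is already superpolynomial, as the classical theory would suggest. Quantum reports have been shown to give constant-factor advantages for classical data [9].

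In this work, we find the optimal cost as a function of the privacy parameters, the dimension and the number of qubits in a report.

### A. Main Contributions

**The optimal rate:** Let each report consist of an arbitrary classical string and $q$ qubits. For $\varepsilon\le1$ and $\delta\le\varepsilon^3/2$, Theorem 11 gives the sample complexity

$$
\left(1+\frac{\min\{d,\ln(1/\delta)\}}{2^q}\right)\frac{\ln(M/\eta)}{\varepsilon^2\beta^2}, \tag{1}
$$

where $\eta$ is the failure probability. The theorem itself covers all $\varepsilon>0$ and $\delta\in[0,1]$. For classical reports, which is the case asked about in [6], the bounds match up to absolute constants. They also match for every $q$ when $M=1$. In the remaining case the upper bound has one extra factor $\ln M$, inherited from the best known non-private shadow tomography [10], [11]. The lower bound allows arbitrary joint measurements on the reports.

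**Decoy mechanisms:** Our mechanisms take one snapshot and publish it in a list of snapshots sampled without looking at the state. Related classical ideas are subset selection [12] and the privacy blanket [13]. With quantum reports, the construction is a Gaussian version of the randomizing maps of [14], [15], and we use their net argument. With classical reports, $O(m^2\ln(1/\delta))$ gates per copy suffice (Proposition 10).

**Stabilizer measurements are suboptimal:** Clifford circuits give optimal single-copy shadows in the absence of privacy [5], although their estimators have heavy tails [16]. We show that these tails limit every private mechanism built from stabilizer operations and classical processing. For fixed $\varepsilon$, the term $\ln(1/\delta)$ must be replaced by $2^{\sqrt{2\log_2(1/\delta)}}$, and this is tight (Theorem 14).

## II. Notation and Preliminaries

### A. Notations

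Inputs are states on $\mathbb C^d$ with $d\ge2$. For a unit vector $|\psi\rangle$ we write $\psi=|\psi\rangle\langle\psi|$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ for a random variable $Y$. We write $T$ for the normalized trace distance and $F$ for the squared fidelity, so that $T^2\le1-F$. The positive part of $x$ is $(x)_+$. A random pure state is a $t$-design if $\mathbb E\,\psi^{\otimes t}$ equals its Haar value. The letters $c,C$ denote positive absolute constants that may change from line to line.

### B. Private Shadow Estimation

**Definition 1** ([3]). A channel $\mathcal A$ is $(\varepsilon,\delta)$-QLDP if $\operatorname{Tr}[B\mathcal A(\rho)]\le e^\varepsilon\operatorname{Tr}[B\mathcal A(\rho')]+\delta$ for all states $\rho,\rho'$ and all $0\le B\le I$. Equivalently, $\operatorname{Tr}(\mathcal A(\rho)-e^\varepsilon\mathcal A(\rho'))_+\le\delta$ for all $\rho,\rho'$.

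By convexity, it suffices to check pure inputs. We say that $\mathcal A$ has *report dimension* $N$ if

$$\mathcal A(\rho)=\sum_y|y\rangle\langle y|\otimes\mathcal A_y(\rho),$$

where $y$ ranges over a finite set of any size and $\mathcal A_y(\rho)$ acts on $\mathbb C^N$. Classical reports correspond to $N=1$. Every channel has this form for some $N$.

**Definition 2.** The sample complexity $n^*=n^*(d,N,M,\beta,\eta,\varepsilon,\delta)$ is the least $n$ for which there are $(\varepsilon,\delta)$-QLDP channels $\mathcal A_1,\dots,\mathcal A_n$ of report dimension $N$ with the following property. For every list $O_1,\dots,O_M$ of observables with $\operatorname{Tr}[O_i^2]\le1$, some measurement of $\mathcal A_1(\rho)\otimes\dots\otimes\mathcal A_n(\rho)$ returns estimates $\hat o_i$ with

$$\Pr\Big[\max_i|\hat o_i-\operatorname{Tr}[O_i\rho]|\le\beta\Big]\ge1-\eta\qquad\text{for all }\rho.$$

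As with classical shadows, the mechanisms are fixed before the observables. Other bounds on $\operatorname{Tr}[O_i^2]$ are handled by rescaling $\beta$. Throughout, $\varepsilon>0$, $\delta\in[0,1]$, $\beta\in(0,1/40]$ and $\eta\in(0,1/4]$. We set

$$
u=e^\varepsilon-1,\qquad s=\frac{u^2}{1+u},\qquad L=\min\Big\{d,\ \ln\Big(e+\frac u\delta\Big)\Big\},\qquad \kappa=\min\Big\{1,\ \delta+s\min\Big\{1,\frac NL\Big\}\Big\}, \tag{2}
$$

with $L=d$ if $\delta=0$. Note that $s=\Theta(\varepsilon^2)$ for $\varepsilon\le1$.

## III. Privately Estimating Many Observables

In this section, we show that privacy multiplies the sample complexity by $1/\kappa$. We first prove the lower bound and then construct mechanisms that meet it.

### A. Lower Bound

Privacy constrains a measurement on every input, including inputs that are very unlikely under the Haar measure. Our first lemma shows that an outcome which is informative about typical inputs must violate privacy on some rare ones. In it, $\Gamma$ stands for a normalized measurement operator and $X$ for the likelihood ratio between the inputs $\psi$ and $I/d$.

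**Lemma 3.** *Let $\Gamma$ be a state on $\mathbb C^d$, let $\psi$ be Haar random, and put $X=d\operatorname{Tr}[\Gamma\psi]$. Let $p\in[2,d]$ be an even integer. If $\|\Gamma-I/d\|_F^2\ge800s/p$, then*

$$\mathbb E\big[(X-e^\varepsilon)_++(1-e^\varepsilon X)_+\big]\ge ue^{-3p}.$$

The proof bounds the $p$-th moment of $X-1$ from below and is given in Appendix A.

To quantify the information in a report, we put $\sigma=\mathcal A(I/d)$ and define

$$
\Lambda_{\mathcal A}(\psi)=\max_{H=H^\dagger,\ \|H\|\le1}\Big\{2\operatorname{Tr}\big[H(\mathcal A(\psi)-\sigma)\big]-\operatorname{Tr}[\sigma H^2]\Big\}. \tag{3}
$$

Without the constraint on $\|H\|$, this is the Bures $\chi^2$-divergence. The constraint keeps it from being dominated by events of probability $\delta$.

**Proposition 4.** *If $\mathcal A$ is $(\varepsilon,\delta)$-QLDP with report dimension $N$, and $\psi$ is a 2-design, then $\mathbb E\,\Lambda_{\mathcal A}(\psi)\le C\kappa$.*

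To prove this, we probe the report with superpositions of pairs of eigenvectors of $\sigma$, which loses a factor $O(N)$ as in [17]. By Lemma 3, the unusually informative probes involve only a subspace of weight $O(N/L)$. On that subspace we apply the privacy constraint directly. See Appendix B for the complete proof.

**Proposition 5.** *Let $1\le M\le2^d$. Suppose that $\mathcal A_1,\dots,\mathcal A_n$ solve the task of Definition 2 for all lists of rank-one projectors. If $\mathbb E\,\Lambda_{\mathcal A_t}(\psi)\le\lambda$ for all $t$ and Haar random $\psi$, then*

$$n\ge\frac{c\ln(M/\eta)}{\lambda\beta^2}.$$

The proof converts (3) into a fidelity bound and applies the methods of Le Cam and Assouad to a randomly rotated family of states. It is given in Appendix C.

### B. Upper Bounds

**Definition 6.** A mechanism $\mathcal A$ has *shadow variance* at most $V\ge1$ if there is a linear map $O\mapsto Z_O$, from traceless observables to observables on the report, such that for all $\rho$,

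$$\operatorname{Tr}[Z_O\mathcal A(\rho)]=\operatorname{Tr}[O\rho],\qquad\operatorname{Tr}[Z_O^2\mathcal A(\rho)]\le V\operatorname{Tr}[O^2].$$

**Lemma 7.** *With such a mechanism, $CV\beta^{-2}\ln(M/\eta)$ reports solve the task of Definition 2 if $N=1$ or $M=1$. In general, $CV\beta^{-2}\ln(2M)\ln(M/\eta)$ reports suffice.*

See Appendix D for the proof. It remains to construct private mechanisms of small shadow variance.

*1) The decoy mechanism:* Let $G$ be a random $N\times d$ matrix with $\mathbb E\,G^\dagger G=NI$. The maps $\rho\mapsto G\rho G^\dagger/N$, weighted by the law of $G$, form a quantum instrument. Given an integer $r\ge1$, a party proceeds as follows.

1. Sample a list $\mathbf G=(G_1,\dots,G_r)$ of independent copies of $G$. These are the decoys.
2. With probability $1/2$, report $\mathbf G$ and the state $I/N$.
3. Otherwise, apply the instrument to $\rho$ and overwrite a uniformly random entry of $\mathbf G$ with its outcome. Report the list and the $N$-dimensional output state.

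With respect to the law of $r$ independent copies of $G$, the report has the operator-valued density

$$
\frac{\operatorname{Tr}[\rho]\,I+W_\rho}{2N},\qquad\text{where}\quad W_X=\frac1r\sum_{k=1}^rG_kXG_k^\dagger. \tag{4}
$$

Ordinary snapshots correspond to $N=1$ and $G=\sqrt d\,\langle b|U$, with $U$ a random unitary and $b$ a uniform bit string. In that case the instrument applies $U$ and measures, and the report is a list of pairs $(U_k,b_k)$.

**Lemma 8.** *Let $\Delta_\psi=\|W_\psi-I\|$. The decoy mechanism is $(\varepsilon,\delta)$-QLDP if $\mathbb E(\Delta_\psi-u/2)_+\le\delta$ for every pure state $\psi$.*

*Proof.* For pure states $\psi,\varphi$, we have

$$
(I+W_\psi)-e^\varepsilon(I+W_\varphi)=W_\psi-W_\varphi-u(I+W_\varphi)\le(\Delta_\psi+\Delta_\varphi-u)I. \tag{5}
$$

Hence $\operatorname{Tr}(\mathcal A(\psi)-e^\varepsilon\mathcal A(\varphi))_+\le\frac12\mathbb E(\Delta_\psi+\Delta_\varphi-u)_+\le\delta$. ∎

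**Proposition 9.** *For all $d,N,\varepsilon,\delta$, there is an $(\varepsilon,\delta)$-QLDP mechanism with report dimension $N$ and shadow variance at most $C/\kappa$.*

The proof idea is as follows. For Gaussian $G$, the shadow variance is $O(1+r/N)$. Approximate privacy needs $W_\psi$ to concentrate for each fixed $\psi$, which takes about $(N+\ln(1/\delta))/s$ decoys. Pure privacy needs concentration for all $\psi$ at once, which takes about $(N+d)/s$ decoys. The complete proof is in Appendix E.

*2) An efficient mechanism:* For classical reports, the Gaussian ensemble can be replaced by the binary phase states of [18], preceded by a random Clifford unitary.

**Proposition 10.** *Let $d=2^m$, $\delta>0$ and $L_0=\ln(e+u/\delta)$. There is an $(\varepsilon,\delta)$-QLDP mechanism with classical reports and shadow variance $O(1+L_0/s)$ that applies $O(m^2L_0)$ gates to its input and ancillas. Its report consists of $O(1+L_0/s)$ snapshots of $O(m^2+mL_0)$ bits each.*

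See Appendix F for the proof. The decoys are generated classically.

### C. Optimality

**Theorem 11** (Optimal Private Shadows). *Let $1\le M\le2^d$, and let $L$ and $\kappa$ be as in (2).*

*(i) If $N=1$ or $M=1$, then*

$$n^*=\Theta\!\left(\frac{\ln(M/\eta)}{\kappa\beta^2}\right).$$

*(ii) For all $N$ and $M$,*

$$\frac{c\ln(M/\eta)}{\kappa\beta^2}\le n^*\le\frac{C\ln(2M)\ln(M/\eta)}{\kappa\beta^2}.$$

*(iii) The lower bound holds for lists of rank-one projectors. If $M\ge(2L)^5$, it holds for some fixed list, even when the mechanisms may depend on that list.*

*Proof.* The lower bound follows from Propositions 4 and 5. The upper bounds follow from Lemma 7 and Proposition 9. The statement about a fixed list is proved at the end of Appendix C. ∎

For $\varepsilon\le1$ and $\delta\le\varepsilon^3/2$, we have $L=\Theta(\min\{d,\ln(1/\delta)\})$ and $\delta=O(s/L)$. This gives (1).

**Remark 12** (Pure versus Approximate Privacy). Fix $\varepsilon,\beta,\eta$, and consider estimating the fidelity of an $m$-qubit state with a pure target announced after the classical reports are collected. With $\delta=2^{-m}$, this takes $\Theta(m)$ parties. With $\delta=0$, it takes $\Theta(2^m)$ parties for every constant $\varepsilon$. The conversion of [2] therefore has no analogue for measurements of quantum states. That conversion asks each party to evaluate likelihoods at its own input, which the holder of one copy of an unknown state cannot do.

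**Remark 13** (Quantum Communication). In the regime of (1), each qubit in the report halves the cost of privacy, up to an overall constant, until $q$ reaches $\log_2L$. Further qubits do not help. Thus about $\log_2\ln(1/\delta)$ qubits remove the cost of not knowing the observable under approximate privacy, whereas pure privacy needs $m-O(1)$ qubits.

## IV. Private Shadows with Stabilizer Measurements

The mechanisms of [5], [6] use only Clifford gates, while Proposition 10 also uses Toffoli gates. We now show that non-stabilizer operations are necessary.

A *stabilizer mechanism* is a measurement on $m$ qubits whose operators are nonnegative combinations of pure stabilizer states. This includes every procedure built from Clifford gates, stabilizer ancillas, adaptive Pauli measurements and arbitrary randomized classical computation. Let $n^*_{\rm stab}$ be the sample complexity of Definition 2 restricted to these mechanisms.

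**Theorem 14.** *Fix $\varepsilon>0$. For $d=2^m$, $1\le M\le2^d$ and all $\delta\in[0,1]$,*

$$n^*_{\rm stab}=\Theta_\varepsilon\!\left(\min\Big\{d,\ 2^{\sqrt{2\log_2(1/\delta)}}\Big\}\frac{\ln(M/\eta)}{\beta^2}\right),$$

*where the implied constants depend only on $\varepsilon$.*

The reason is that two random stabilizer states have squared overlap $2^j/d$ with probability about $2^{-j^2/2}$. A private mechanism must hide likelihood ratios of size $2^j$ until this probability falls below $\delta$. The upper bound adds decoys to ordinary Clifford snapshots, so it changes only the classical processing of [5]. See Appendix G for the proof, and Table I for a summary.

**Table I.** Factor multiplying $\beta^{-2}\ln(M/\eta)$, up to constants, for $\varepsilon=1$ and $\delta\le1/2$.

| Mechanisms | Factor | Status |
|---|---|---|
| Depolarized Clifford shadows [6] | $\min\{d,1/\delta\}^2$ | upper bound |
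| Stabilizer mechanisms | $\min\{d,2^{\sqrt{2\log_2(1/\delta)}}\}$ | tight |
| Classical reports | $\min\{d,\ln(1/\delta)\}$ | tight |
| Reports with $q$ qubits | $1+2^{-q}\min\{d,\ln(1/\delta)\}$ | tight up to $\ln(2M)$ |

## V. Conclusion and Future Work

We determined the sample complexity of locally private classical shadows for all privacy parameters. Their dependence on the dimension is unavoidable under pure privacy. It is reduced to a factor $m$ by a value of $\delta$ as small as $2^{-m}$, and it is removed by quantum reports.

Several questions remain. For quantum reports and many observables, our bounds differ by $\ln(2M)$, and the analyst's measurement is not known to be efficient. By the proof of Lemma 7, the gap would close if non-private shadow tomography at constant accuracy needed only $O(\ln(M/\eta))$ copies. We also treated only non-interactive protocols, with the per-copy privacy definition used in [6]. It would be useful to know the corresponding rates for interactive protocols and for adversaries entangled with the input.

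## Appendix

### A. Proof of Lemma 3

Let $a_1,\dots,a_d$ be the eigenvalues of $\Gamma-I/d$, and put $\nu^2=\sum_ja_j^2$.

*Case $u>1$.* Here $s\ge u/2$, so the largest eigenvalue of $\Gamma$ is at least $\operatorname{Tr}[\Gamma^2]\ge\nu^2\ge400u/p$. The squared overlap of $\psi$ with a corresponding eigenvector exceeds $p/(2d)$ with probability $(1-p/(2d))^{d-1}\ge2^{-p}$. On that event, $X\ge200u\ge e^\varepsilon+u$, which proves the claim.

*Case $u\le1$.* Let $\xi_j$ be independent exponential variables of mean one, and put $S=\sum_ja_j\xi_j$ and $R=\sum_j\xi_j$. We may write $X-1=dS/R$, and this ratio is independent of $R$. Hence $\|X-1\|_k=d\|S\|_k/\|R\|_k$ for every $k\ge1$.

The difference of two independent exponential variables has the law of $\sqrt{2\xi}\,g$, where $g$ is an independent standard Gaussian. For an independent copy $S'$ of $S$, Jensen's inequality therefore gives

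$$2\|S\|_p\ge\|S-S'\|_p=\|g\|_p\,\Big\|\Big(2\sum_ja_j^2\xi_j\Big)^{1/2}\Big\|_p\ge\nu\sqrt{2p/e},$$

where we used $\mathbb Eg^p=(p-1)!!\ge(p/e)^{p/2}$. Also, $\|R\|_p\le d+p\le2d$. Thus $\|X-1\|_p\ge\nu\sqrt p/5$.

Since $\sum_ja_j=0$, the variable $S$ is a centered quadratic form in Gaussians. Hypercontractivity [19] gives $\|S\|_{2p}\le\frac{2p-1}{p-1}\|S\|_p\le3\|S\|_p$. As $\|R\|_{2p}\ge\|R\|_p$, we get $\|X-1\|_{2p}\le3\|X-1\|_p$. The Paley–Zygmund inequality for $|X-1|^p$ now yields

$$\Pr\big[|X-1|\ge\nu\sqrt p/10\big]\ge(1-2^{-p})^2\,9^{-p}\ge e^{-3p}.$$

Because $s\ge u^2/2$, we have $\nu\sqrt p/10\ge2u$. Finally, $e^{-\varepsilon}\ge1-u$ implies

$$(X-e^\varepsilon)_++(1-e^\varepsilon X)_+\ge(|X-1|-u)_+,$$

and the claim follows. ∎

### B. Proof of Proposition 4

Since $\mathcal A(\rho)\le d\sigma$ for all $\rho$, we may restrict the output space to the support of $\sigma$. Put $D=\mathcal A(\psi)-\sigma$ and $\Phi(H)=2\operatorname{Tr}[HD]-\operatorname{Tr}[\sigma H^2]$.

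*Step 1: a bound on any subspace.* Define

$$\chi(x)=\max_{|h|\le1}(2hx-h^2),$$

which equals $x^2$ for $|x|\le1$ and $2|x|-1$ otherwise. For $x\ge-1$ we have $\chi(x)\le4x^2/(2+x)$.

Let $a\ge b\ge0$ with $a>0$. If $a-b\le2ub$, then $(a-b)^2/(a+b)\le2sb$. Otherwise, $(a-b)^2/(a+b)\le a-b\le2(a-e^\varepsilon b)$. Hence, for numbers $P\ge0$ and $Q>0$,

$$Q\,\chi(P/Q-1)\le\frac{4(P-Q)^2}{P+Q}\le8sQ+8(P-e^\varepsilon Q)_++8(Q-e^\varepsilon P)_+.$$

Let $\Pi$ be a projector and $\|H\|\le1$. Apply this inequality to the diagonal entries of $\mathcal A(\psi)$ and $\sigma$ in a basis of the range of $\Pi$ that diagonalizes $\Pi H\Pi$. Summing and using privacy gives, for every $\psi$,

$$
\Phi(\Pi H\Pi)\le8s\operatorname{Tr}[\Pi\sigma]+16\delta. \tag{6}
$$

Taking $\Pi=I$ gives $\Lambda_{\mathcal A}\le8s+16\delta$, and (3) gives $\Lambda_{\mathcal A}\le4$. It remains to prove $\mathbb E\Lambda_{\mathcal A}\le C(\delta+sN/L)$ when $L\ge12$.

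*Step 2: informative outcomes have small weight.* Choose an eigenbasis $|e_j\rangle$ of $\sigma$, with eigenvalues $\sigma_j>0$, such that each vector lies in one block $y$. For $j,k$ in the same block and $\omega\in\{\pm1,\pm i\}$, put $z=(j,k,\omega)$ and

$$B_z=\frac1{8N}\big(|e_j\rangle+\omega|e_k\rangle\big)\big(\langle e_j|+\bar\omega\langle e_k|\big).$$

We allow $j=k$ and discard the operators that vanish. Each block has dimension at most $N$, so $\sum_zB_z\le I$. Let $Q(z)=\operatorname{Tr}[B_z\sigma]$ and $P_\psi(z)=\operatorname{Tr}[B_z\mathcal A(\psi)]$. Then

$$
Q(z)\ge\frac{\sigma_j+\sigma_k}{8N},\qquad\sum_\omega\frac{(P_\psi(z)-Q(z))^2}{Q(z)}\ge\frac{|D_{jk}|^2}{N(\sigma_j+\sigma_k)}. \tag{7}
$$

For $j\ne k$, the first bound is an equality, and the second follows from $\sum_\omega(D_{jj}+D_{kk}+2\operatorname{Re}\omega D_{jk})^2\ge8|D_{jk}|^2$. For $j=k$, we have $Q(z)\ge\sigma_j/(4N)$, and the sum equals $D_{jj}^2/(N\sigma_j)$.

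Write $\mathcal A^\dagger(B_z)=dQ(z)\Gamma_z$, where $\Gamma_z$ is a state. Then $P_\psi(z)/Q(z)=d\operatorname{Tr}[\Gamma_z\psi]$. Let $p=2\lfloor L/12\rfloor$, which lies in $[L/12,L/6]$. Call $z$ *bad* if $\|\Gamma_z-I/d\|_F^2\ge800s/p$. For every $\psi$, privacy gives

$$\sum_z\big[(P_\psi(z)-e^\varepsilon Q(z))_++(Q(z)-e^\varepsilon P_\psi(z))_+\big]\le2\delta.$$

Average this over the Haar measure and apply Lemma 3. Since $\delta/u\le1/(e^L-e)\le2e^{-L}$, we obtain

$$\sum_{z\text{ bad}}Q(z)\le\frac{2\delta}ue^{3p}\le4e^{-L/2}\le\frac1L.$$

Let $J$ be the set of indices that occur in some bad $z$, and let $\Pi$ project onto the span of $\{|e_j\rangle:j\in J\}$. The first bound in (7) gives $\operatorname{Tr}[\Pi\sigma]\le8N/L$.

*Step 3: combining the bounds.* In the basis $|e_j\rangle$,

$$\Phi(H)=\sum_{j,k}\Big(2\operatorname{Re}\overline{H_{jk}}D_{jk}-\frac{\sigma_j+\sigma_k}2|H_{jk}|^2\Big).$$

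The terms with $j,k\in J$ sum to $\Phi(\Pi H\Pi)$, which is at most $64sN/L+16\delta$ by (6). Every other term is at most $2|D_{jk}|^2/(\sigma_j+\sigma_k)$. This vanishes unless $j,k$ are in the same block, and in that case none of the outcomes $(j,k,\omega)$ is bad. By (7),

$$\Lambda_{\mathcal A}(\psi)\le\frac{64sN}L+16\delta+2N\sum_{z\text{ not bad}}Q(z)\big(d\operatorname{Tr}[\Gamma_z\psi]-1\big)^2.$$

For a 2-design, the expectation of each square is $\frac d{d+1}\|\Gamma_z-I/d\|_F^2\le800s/p$. Since $\sum_zQ(z)\le1$ and $p\ge L/12$, the proof is complete. ∎

### C. Proofs of Proposition 5 and Theorem 11(iii)

*A fidelity bound.* For a pure state $a$, put $\rho_a=(a+I/d)/2$. Given distinct pure states $a,b$, write $a-b=\tau(\varphi_+-\varphi_-)$. Here $\tau=T(a,b)$, and $|\varphi_\pm\rangle$ is an orthonormal basis of the span of $|a\rangle$ and $|b\rangle$. We claim that every channel satisfies

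$$
1-\sqrt{F(\mathcal A(\rho_a),\mathcal A(\rho_b))}\le4\tau^2\big(\Lambda_{\mathcal A}(\varphi_+)+\Lambda_{\mathcal A}(\varphi_-)\big). \tag{8}
$$

Choose a measurement $\{B_z\}$ whose outcome distributions have the same fidelity as these two output states [20]. Let $P_a,P_b,P_\pm,Q$ be its distributions on the inputs $a,b,\varphi_\pm,I/d$. The left side of (8) is then half a squared Hellinger distance, and it is at most $\sum_zt(z)$, where

$$t=\frac{(P_a-P_b)^2}{4(P_a+P_b+2Q)}.$$

We bound $t$ at each outcome with $Q>0$; the other outcomes never occur.

If both $P_\pm\le2Q$, then

$$t\le\frac{\tau^2(P_+-P_-)^2}{8Q}\le\frac{\tau^2}4\sum_\pm Q\,\chi(P_\pm/Q-1).$$

Otherwise, choose phases so that $\langle a|b\rangle\ge0$, and put $|v_\pm\rangle=|a\rangle\pm|b\rangle$. Then $P_a-P_b=\operatorname{Re}\langle v_+|\mathcal A^\dagger(B_z)|v_-\rangle$. Moreover,

$$|v_+\rangle\langle v_+|\le2(a+b),\qquad|v_-\rangle\langle v_-|\le2\tau^2(\varphi_++\varphi_-).$$

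The Cauchy–Schwarz inequality gives $(P_a-P_b)^2\le4\tau^2(P_a+P_b)(P_++P_-)$. So $t\le2\tau^2P$, where $P=\max\{P_+,P_-\}>2Q$. Since $Q\chi(P/Q-1)=2P-3Q\ge P/2$, we get $t\le4\tau^2Q\chi(P/Q-1)$.

To finish, note that $\sum_zQ\chi(P_\pm/Q-1)\le\Lambda_{\mathcal A}(\varphi_\pm)$. Indeed, for $|h_z|\le1$ the operator $H=\sum_zh_zB_z$ satisfies $\|H\|\le1$ and $H^2\le\sum_zh_z^2B_z$. This proves (8).

*The hard instances.* Let $1\le\ell\le d-1$ and $\theta=20\beta\le1/2$. For $x\in\{\pm1\}^\ell$, put

$$|v_x\rangle=\frac1{\sqrt\ell}\sum_{j=1}^\ell x_j|j\rangle,\qquad|\psi_x\rangle=\sqrt{1-\theta^2}\,|0\rangle+\theta|v_x\rangle.$$

Let $O_x$ project onto $(|0\rangle+|v_x\rangle)/\sqrt2$. We have

$$\operatorname{Tr}[O_w\rho_{\psi_x}]=\frac1{2d}+\frac14\Big(\sqrt{1-\theta^2}+\theta\,\frac{w\cdot x}\ell\Big)^2.$$

Writing $d_H$ for the Hamming distance, it follows that

$$
\operatorname{Tr}[(O_x-O_w)\rho_{\psi_x}]\ge\theta\sqrt{1-\theta^2}\,\frac{d_H(w,x)}\ell\ge16\beta\,\frac{d_H(w,x)}\ell. \tag{9}
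$$

Rotate all these states and observables by a Haar random unitary $U$, which is given to the analyst. The mechanisms do not depend on $U$. Let $x$ be uniform, and let $x'$ be $x$ with a uniformly random coordinate flipped. Let $F_t$ be the fidelity between the $t$-th reports under $x$ and $x'$.

We have $\langle\psi_x|\psi_{x'}\rangle=1-2\theta^2/\ell$, so $\tau^2\le4\theta^2/\ell$. The rotated states $\varphi_\pm$ are Haar distributed, and (8) gives

$$
\mathbb E\sum_{t=1}^n\big(1-\sqrt{F_t}\big)\le32n\lambda\theta^2/\ell. \tag{10}
$$

*Dependence on $\eta$.* Take $\ell=1$. The expectations of the single observable $O_{+1}$ in the two states differ by at least $16\beta$. So for every $U$ the protocol distinguishes them with both error probabilities at most $\eta$, which implies $\prod_tF_t\le4\eta(1-\eta)$.

Data processing gives $\sqrt{F_t}\ge1-2\theta^2\ge1/2$, and hence $-\ln\sqrt{F_t}\le2(1-\sqrt{F_t})$. By (10),

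$$\frac12\ln\frac1{4\eta(1-\eta)}\le64n\lambda\theta^2.$$

For $\eta\le1/4$, this gives $n\ge c\ln(1/\eta)/(\lambda\beta^2)$.

*Dependence on $M$.* For $M\ge2$, take $\ell=\min\{d-1,\lfloor\log_2M\rfloor\}\ge\frac12\log_2M$. Estimate all $2^\ell$ observables, and let $\hat x$ index the largest estimate. If all estimates are accurate, (9) gives $d_H(\hat x,x)\le\ell/8$. Therefore $\mathbb E\,d_H(\hat x,x)/\ell\le3/8$.

Let $T_{x,x'}$ be the trace distance between the joint states of the reports. Guessing one coordinate is a binary test, so $\mathbb E\,d_H(\hat x,x)/\ell\ge\frac12(1-\mathbb ET_{x,x'})$. Hence $\mathbb ET_{x,x'}\ge1/4$. On the other hand,

$$T_{x,x'}^2\le1-\prod_tF_t\le2\sum_t\big(1-\sqrt{F_t}\big).$$

By (10), $1/16\le64n\lambda\theta^2/\ell$. This gives $n\ge c\ln M/(\lambda\beta^2)$ and proves Proposition 5.

*A fixed list.* Suppose that $M\ge(2L)^5$. Restrict the inputs to a subspace of dimension $k=\min\{d,\lfloor M^{1/5}\rfloor\}$. Since $\max\{2,L\}\le k\le d$, replacing $d$ by $k$ changes neither $L$ nor $\kappa$. Use either $\ell=1$ or $\ell=\min\{k-1,\lfloor\frac15\log_2M\rfloor\}$, according to whether $\ln(1/\eta)$ or $\ln M$ is larger. The second choice satisfies $\ell\ge c\ln M$.

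By Proposition 4, (10) holds with $\lambda=C\kappa$ as soon as $U\varphi_\pm U^\dagger$ is a 2-design when $U,x,x'$ and the sign are all random. For fixed $U$, the average of $(U\varphi_\pm U^\dagger)^{\otimes2}$ lies in a real affine space of dimension $k^4-1$. By Carathéodory's theorem, the Haar measure can be replaced by a distribution on at most $k^4$ unitaries.

The projectors $UO_xU^\dagger$ then form a single list of length at most $k^42^\ell\le M$. The arguments above apply to any private mechanisms that succeed on this list, which proves Theorem 11(iii). ∎

### D. Proof of Lemma 7

Subtracting $\operatorname{Tr}[O_i]I/d$ does not increase the Frobenius norm, so we may assume that each $O_i$ is traceless. If $N=1$ or $M=1$, all the $Z_{O_i}$ can be evaluated on every report. The median of $C\ln(M/\eta)$ means, each over $\lceil4V/\beta^2\rceil$ reports, then has the required accuracy, as in [5].

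For the general case we use the following result of [10] and [11, Theorem 1.1]. For any $M$ known observables of operator norm at most one, in any finite dimension, $O(\alpha^{-2}\ln(2M)\ln(2M/\eta'))$ copies of a state suffice to estimate all their expectations to accuracy $\alpha$, with failure probability at most $\eta'$.

We maintain intervals of a common length $w$ containing the values $o_i=\operatorname{Tr}[O_i\rho]$, starting from $[-1,1]$. Let $c_i$ be the midpoints. On a block of $\lceil160V/w^2\rceil$ reports, the average $\bar Z_i$ of $Z_{O_i}$ is within $w/4$ of $o_i$ with probability at least $0.9$, by Chebyshev's inequality.

Treat each block as one copy, and apply the cited result with $\alpha=1/3$ to the spectral projectors $\{\bar Z_i\ge c_i\}$. An estimate of at least $1/2$ implies $o_i\ge c_i-w/4$. A smaller estimate implies $o_i\le c_i+w/4$. Either way, the interval shrinks to length $3w/4$.

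Repeat with fresh reports until $w\le2\beta$, and output the midpoints. Give the $j$-th stage from the end failure probability $\eta2^{-j}$. That stage has $w>2\beta(4/3)^{j-1}$, so the total number of reports is at most

$$\frac{CV\ln(2M)}{\beta^2}\sum_{j\ge1}\Big(\frac9{16}\Big)^j\big(\ln(M/\eta)+j\big)=O\!\left(\frac{V\ln(2M)\ln(M/\eta)}{\beta^2}\right).\qquad∎$$

### E. Proof of Proposition 9

Let $G$ have independent complex Gaussian entries of mean zero and variance one. We discretize the report in the last step.

*Step 1: variance.* For traceless $O$, put

$$Z_O=\frac2N\sum_kG_kOG_k^\dagger=\frac{2r}NW_O.$$

Wick's formula gives $\mathbb E\,GXG^\dagger=\operatorname{Tr}[X]I$ and

$$
\begin{aligned}
\mathbb E\operatorname{Tr}[GXG^\dagger GOG^\dagger]&=N^2\operatorname{Tr}[XO],\\
\mathbb E\operatorname{Tr}[G\rho G^\dagger(GOG^\dagger)^2]&=(N^3+N)\operatorname{Tr}[\rho O^2]+N^2\operatorname{Tr}[O^2]\le3N^3\operatorname{Tr}[O^2].
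\end{aligned} \tag{11}
$$

Expand the sums over $k$. A term vanishes if some $G_k$ appears only in a single factor $G_kOG_k^\dagger$. Thus $Z_O$ has mean $\operatorname{Tr}[O\rho]$ under (4), and

$$\mathbb E\operatorname{Tr}[Z_O^2]=4r\operatorname{Tr}[O^2],\qquad\mathbb E\operatorname{Tr}[W_\rho Z_O^2]\le(4r+12N)\operatorname{Tr}[O^2].$$

The shadow variance is therefore at most $V_0=4r/N+6$. We choose $r=\lceil C_0(N+L)/s\rceil$ for a large absolute constant $C_0$. Then

$$
V_0\le\frac C{\min\{1,\ s\min\{1,N/L\}\}},\qquad\frac1r\le\frac{\min\{u,u^2\}}{C_0(N+L)}. \tag{12}
$$

*Step 2: concentration.* For unit vectors $x$ and $\psi$, the variable $\langle x|W_\psi|x\rangle$ is an average of $r$ independent exponential variables of mean one. It differs from one by more than $g(t)=\sqrt{2t/r}+t/r$ with probability at most $2e^{-t}$ [21, Lemma 1].

The unit sphere of $\mathbb C^k$ has a $1/4$-net of size at most $9^{2k}$. The norm of a Hermitian form is at most twice its largest absolute value on such a net [22, Chapter 4]. Using a net for $x$, and then also one for $\psi$, gives for $t\ge0$

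$$
\Pr[\Delta_\psi>2g(6N+t)]\le e^{-t},\qquad\Pr\Big[\sup_\psi\Delta_\psi>4g(6N+6d+t)\Big]\le e^{-t}. \tag{13}
$$

*Step 3: the case $L<d$.* For large $C_0$, (12) gives $2g(6N+L+v)\le u(1+v)/2$ for all $v\ge0$. By (13), $\Pr[\Delta_\psi>u(1+v)/2]\le e^{-L-v}$. Integrating over $v$,

$$\mathbb E(\Delta_\psi-u/2)_+\le\frac u2e^{-L}\le\delta.$$

Lemma 8 shows that the mechanism is private.

*Step 4: the case $L=d$.* Let $\mathcal G$ be the event $\sup_\psi\Delta_\psi\le u/2$. For large $C_0$, (12) and (13) give $\Pr[\mathcal G^c]\le e^{-6}<1/400$.

Both $\mathcal G$ and the Gaussian law are invariant under $(G_k)\mapsto(G_kU)$ for unitary $U$. So the probability $\zeta\in(0,1]$ that the reported list lies in $\mathcal G$ is a unitarily invariant linear function of $\rho$, and is therefore constant on states. Multiplying the density (4) by $1_{\mathcal G}/\zeta$ thus defines a channel. By (5), this channel is $(\varepsilon,0)$-QLDP.

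Under the new channel, the mean of $Z_O$ extends to a unitarily invariant bilinear form in a Hermitian $\rho$ and a traceless $O$. It therefore equals $\mu\operatorname{Tr}[O\rho]$ for some $\mu$. To bound $\mu$, substitute a nonzero $O$ for $\rho$ and compare with Step 1. This gives

$$\mu=\frac{\mathbb E[Y1_{\mathcal G}]}{\zeta\,\mathbb EY},\qquad\text{where } Y=\operatorname{Tr}[W_O^2].$$

Now $Y$ is a sum of squares of real quadratic polynomials $f$ in Gaussians, each satisfying $\|f\|_4\le3\|f\|_2$ [19]. Hence $\|Y\|_2\le9\,\mathbb EY$, and the Cauchy–Schwarz inequality gives $\mathbb E[Y1_{\mathcal G^c}]\le\frac9{20}\mathbb EY$. Thus $\mu\ge1/(2\zeta)$. The unbiased estimator $Z_O/\mu$ shows that the shadow variance is at most $V_0/(\zeta\mu^2)\le4V_0$.

*Step 5: the term $\delta$.* If $\delta>0$, a party may instead use a disclosure flag, as in [7]. With probability $\delta$ it runs the mechanism of Step 1 with $r=N=1$, and otherwise it reports a fixed symbol. This is $(0,\delta)$-QLDP and has shadow variance at most $10/\delta$. By (12), the better of the two options has shadow variance at most $C/\kappa$.

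*Step 6: a finite alphabet.* Reporting only the cell of a finite partition that contains $\mathbf G$ preserves privacy. For a basis of traceless observables, approximate each $Z_O$ in mean square under $\mathcal A(I/d)$ by a function that is constant on cells, and extend linearly. The approximation is uniform in the input because $\mathcal A(\rho)\le d\mathcal A(I/d)$.

The resulting estimator has mean $\operatorname{Tr}[\mathcal T(O)\rho]+b(O)$. Here $\mathcal T$ is a linear map on traceless observables that is arbitrarily close to the identity, and $b$ is an arbitrarily small linear functional. Subtracting $b$ and inverting $\mathcal T$ removes the bias. For a fine enough partition, this at most doubles the variance bound. ∎

### F. Proof of Proposition 10

First let $G=\sqrt d\,\langle\varphi|$ for any 3-design $\varphi$. The two identities in (11) hold with $N=1$ and additional factors $d/(d+1)$ and $d^2/((d+1)(d+2))$, respectively. The computation in Step 1 of Appendix E shows that

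$$
Z_O=2(d+1)\sum_{k=1}^r\langle\varphi_k|O|\varphi_k\rangle\quad\text{gives shadow variance at most }9r+14. \tag{14}
$$

Let $t$ be an even integer in $[L_0,L_0+2]$. Let $f(x)$ be the first bit of the value at $x$ of a uniformly random polynomial of degree less than $2t$ over $\mathbb F_{2^m}$. These bits are $2t$-wise independent. Let $U$ consist of a uniformly random Clifford unitary $K$, followed by the phase gate $|x\rangle\mapsto(-1)^{f(x)}|x\rangle$, followed by a Hadamard gate on each qubit.

By Horner's rule, $U$ takes $O(m^2t)$ gates, and it is described by $O(m^2+mt)$ bits. The Clifford group is a unitary 3-design [23], so $|\varphi\rangle=U^\dagger|b\rangle$ is a 3-design and (14) applies.

For a pure input, $W_\psi$ is an average of $r$ independent copies of

$$X=\Big|\sum_x(-1)^{f(x)+b\cdot x}\langle x|K|\psi\rangle\Big|^2.$$

The first $t$ moments of $X$, and hence $\mathbb E(W_\psi-1)^t$, are unchanged if $f$ is replaced by a uniformly random function. After this replacement, $X$ has mean one. By Hoeffding's inequality, it is also subexponential with an absolute constant. Bernstein's inequality [22, Chapter 2] then gives

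$$\|\Delta_\psi\|_t\le C\big(\sqrt{t/r}+t/r\big)\le\frac u{2e}$$

for $r=\lceil C_0L_0/s\rceil$ and large $C_0$. Since $(x-a)_+\le x^t/a^{t-1}$ for $x\ge0$ and $a>0$, we get $\mathbb E(\Delta_\psi-u/2)_+\le\frac u2e^{-t}\le\delta$. Lemma 8 completes the proof. ∎

### G. Proof of Theorem 14

Put $j_*=\sqrt{2\log_2(1/\delta)}$, with $j_*=\infty$ if $\delta=0$.

*Lower bound.* Fix a stabilizer state $\varphi$ and an integer $0\le j\le m$. For a uniformly random stabilizer state $\psi$, let $\mathcal E_j$ be the event $\operatorname{Tr}[\varphi\psi]=2^j/d$. Its probability does not depend on $\varphi$, so we compute it for $|\varphi\rangle=|0^m\rangle$.

The event then says that $\psi$ is supported on a linear subspace of $\mathbb F_2^m$ of dimension $k=m-j$. There are at least $2^{kj}$ such subspaces, and each is the support of $2^{k(k+3)/2}$ stabilizer states [24]. The total number of stabilizer states is $2^m\prod_{i=1}^m(2^i+1)\le3\cdot2^{m(m+3)/2}$. Therefore

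$$\Pr[\mathcal E_j]\ge\tfrac13\,2^{-j(j+3)/2}.$$

The operator $\mathbb E[\psi\mid\mathcal E_j]$ commutes with the stabilizer group of $\varphi$. So it has $|\varphi\rangle$ as an eigenvector, and it is at least $(2^j/d)\varphi$.

Write the measurement operators of a private stabilizer mechanism as $dQ(y)\Gamma_y$, where $\Gamma_y$ is a mixture of stabilizer states. Put $\nu_y=\|\Gamma_y-I/d\|_F$. Some state $\varphi$ in this mixture satisfies $\operatorname{Tr}[\Gamma_y\varphi]\ge\operatorname{Tr}[\Gamma_y^2]\ge\nu_y^2$. Conditioning on the corresponding event $\mathcal E_j$, separately for each $y$, gives

$$\delta\ge\sum_yQ(y)\,\mathbb E\big(d\operatorname{Tr}[\Gamma_y\psi]-e^\varepsilon\big)_+\ge\Pr[\mathcal E_j]\sum_yQ(y)\big(2^j\nu_y^2-e^\varepsilon\big).$$

If $j_*\ge3/2$, choose $j=\min\{m,\lfloor j_*-3/2\rfloor\}$. Then $\delta\,2^{j(j+3)/2}\le1$, and so

$$\sum_yQ(y)\nu_y^2\le(e^\varepsilon+3)2^{-j}\le\frac{6(e^\varepsilon+3)}{\min\{d,2^{j_*}\}}.$$

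If $j_*<3/2$, the final bound holds because $\nu_y\le1$. For classical reports, $\Lambda_{\mathcal A}(\psi)\le\sum_yQ(y)(d\operatorname{Tr}[\Gamma_y\psi]-1)^2$, whose Haar average is at most $\sum_yQ(y)\nu_y^2$. Proposition 5 gives the lower bound.

*Upper bound of order $d$.* Measure a uniformly random non-identity Pauli operator $P$. Report $P$ together with the outcome $b\in\{\pm1\}$, flipped with probability $1/(e^\varepsilon+1)$. This is the $(\varepsilon,0)$-QLDP Pauli mechanism of [6] with uniform weights. The estimator

$$Z_O=\frac{d^2-1}d\coth(\varepsilon/2)\operatorname{Tr}[OP]\,b$$

is unbiased for traceless $O$, with second moment at most $d\coth^2(\varepsilon/2)\operatorname{Tr}[O^2]$.

*Upper bound of order $2^{j_*}$.* Let $\delta>0$ and $j=\lceil j_*\rceil+j_0$, where $j_0\ge3$ is a large integer depending only on $\varepsilon$. If $j\ge m$, the Pauli mechanism suffices. Otherwise, use the decoy mechanism with uniformly random stabilizer states $\varphi$ and $r=\lceil8\cdot2^j/u\rceil$. These states form a 3-design, so (14) gives shadow variance $O_\varepsilon(2^{j_*})$. It remains to check privacy.

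We use the moment formula of [25]. For $t\le m+1$,

$$\mathbb E\,\varphi^{\otimes t}=\frac1{d\prod_{k=0}^{t-2}(d+2^k)}\sum_{\mathcal C}R(\mathcal C),\qquad R(\mathcal C)=\Big(\sum_{(x,y)\in\mathcal C}|x\rangle\langle y|\Big)^{\otimes m},$$

where $\mathcal C$ ranges over a family of $\prod_{k=0}^{t-2}(2^k+1)$ self-dual binary codes of length $2t$.

For any unit vector $\psi$, we have

$$|\operatorname{Tr}[R(\mathcal C)\psi^{\otimes t}]|\le\sum_{(x_1,\dots,x_{2t})\in\mathcal C\otimes\mathbb F_2^m}\ \prod_{a=1}^{2t}|\langle x_a|\psi\rangle|\le1.$$

To see the last inequality, note that the complement of an information set of a self-dual code is again an information set. Split the product over these two sets and apply the Cauchy–Schwarz inequality.

Consequently, $X=d\operatorname{Tr}[\varphi\psi]$ satisfies $\mathbb EX^{i+1}\le\prod_{k=0}^{i-1}(2^k+1)\le5\cdot2^{i(i-1)/2}$ for $1\le i\le m$. By Markov's inequality,

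$$
\mathbb E\big[X1_{\{X>2^i\}}\big]\le5\cdot2^{-i^2/2}. \tag{15}
$$

Now $W_\psi$ is the average of independent copies $X_1,\dots,X_r$ of $X$. Let $i=\lceil0.9j\rceil$, and define

$$A=\frac1r\sum_kX_k1_{\{X_k\le2^i\}},\qquad B=\#\{k:X_k>2^i\},\qquad R=\frac1r\sum_kX_k1_{\{X_k>2^j\}}.$$

The terms with $2^i<X_k\le2^j$ contribute at most $Bu/8$ to $W_\psi$. For large $j_0$, (15) gives $0\le1-\mathbb EA\le u/8$. Therefore

$$(\Delta_\psi-u/2)_+\le(|A-\mathbb EA|-u/4)_++\frac u8(B-1)_++R.$$

We bound the three expectations in turn.

- The summands of $A$ lie in $[0,2^i]$ and have variance at most $2^i$. By Bernstein's inequality, the first expectation is at most $2^{i+1}\exp(-c_\varepsilon2^{j-i})$ for some $c_\varepsilon>0$.
- Since $(B-1)_+\le\binom B2$, (15) bounds the second by $\frac u8\binom r2\cdot25\cdot2^{-i^2}=O_\varepsilon(2^{2j-0.81j^2})$.
- By (15), the third is at most $5\cdot2^{-j^2/2}$.

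For large $j_0$, the sum is at most $6\cdot2^{-j^2/2}\le\delta$. Lemma 8 gives privacy, and Lemma 7 gives the stated sample complexity. ∎
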